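# Linear Convergence of Policy Gradient for Continuous-time LQR from One Gramian Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bu, Mesbahi and Mesbahi [1] that gradient descent on the continuous-time Linear-Quadratic-Regulator (LQR) cost converges linearly from every stabilizing gain. The proof covers the explicit stepsize of [1]. Its main tool is an inequality between the inverse Gramians of two stabilizing gains, which follows from the orthogonality of symmetric and skew-symmetric matrices. Applied to consecutive iterates, the inequality gives sufficient decrease. Applied to an iterate and the optimum, it gives the uniform bounds needed for a linear rate. No Hessian estimate, first-exit argument or convex reparameterization is used. We also obtain stepsizes for singular state weights, and recover the convergence of the gradient, natural gradient and quasi-Newton flows and their discretizations.

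## 1. Introduction

The optimal LQR controller is a constant state feedback, classically computed from the algebraic Riccati equation. One may instead regard the cost as a function of the feedback gain and follow its gradient. This function is nonconvex and is defined only on stabilizing gains, so a convergence proof must show both that each update preserves stability and that it makes enough progress.

Fazel, Ge, Kakade and Mesbahi [2] proved global linear convergence in discrete time. In continuous time it was proved by Mohammadi, Zare, Soltanolkotabi and Jovanović [3], by Fatkhullin and Polyak [4], and by Bu, Mesbahi and Mesbahi [1, Theorem 4.6]. Later, Watanabe and Zheng [5] derived gradient dominance under more general conditions by convex lifting, and Cui, Jiang, Sontag and Braatz [6] treated perturbed gradients. The convergence proofs in [1, 3, 4, 6] have four parts:

1. The cost is coercive, so its sublevel sets are compact.
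2. The Hessian of the cost, or the derivative of the Gramian, is bounded on a sublevel set. This requires estimates for differentiated Lyapunov equations.
3. That bound holds only inside the sublevel set, so one must examine the first point at which the gradient ray leaves the set.
4. The cost is gradient dominated on the sublevel set.

In this paper we keep the completion of squares that proves the fourth part in [1, 2]. We replace the first three by Lyapunov's stability test and the inequality

$$
\big\|(Y_K^{-1}-Y_L^{-1})\,Y_L^{1/2}\big\|_F\le \frac{2}{\lambda_1(\Sigma)}\big\|B(L-K)\,Y_L^{1/2}\big\|_F. \tag{1}
$$

Here $K$ and $L$ are arbitrary stabilizing gains, $Y_K$ and $Y_L$ are their Gramians, and $\Sigma$ encodes the initial states. The gains need not be close, and the segment between them need not be stabilizing. This is why a gradient step can be analyzed from its two endpoints alone.

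Inequality (1) has a probabilistic origin. It is a Gaussian case of the bound on the relative Fisher information of two stationary diffusions by the difference of their drifts; see Bogachev, Kirillov and Shaposhnikov [7], and [8, Lemma 9] for a recent statement. We prove it directly by matrix algebra. Our contribution is its use in the LQR convergence proof, which we have not seen elsewhere. The other ingredients are known: the cost difference identity appears in [1, 2, 9], and the current Gramian is used to certify stability of the next iterate in [4, §4.3].

Notation is collected in §2, and §3 proves (1) and its consequences. The gradient flow and the main result, Theorem 4.3, are treated in §4. The natural gradient and quasi-Newton methods follow in §5, and §6 concludes.

## 2. Notation and Preliminaries

We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $\langle M,M'\rangle=\operatorname{Tr}(MM'^\top)$. The smallest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$, and $\preceq$ is the semidefinite order. A matrix is Hurwitz if all its eigenvalues have negative real part. We use Lyapunov's theorem in the following form [10, Chapter 3].

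**Proposition 2.1.**

(a) *If $F$ is Hurwitz and $W$ is symmetric, the unique solution of $FZ+ZF^\top+W=0$ is $Z=\int_0^\infty e^{Ft}We^{F^\top t}dt$. In particular, $Z$ is monotone in $W$, and $Z\succ0$ if $W\succ0$.*

(b) *If $Z\succ0$ and $FZ+ZF^\top\prec0$, then $F$ is Hurwitz.*

## 3. Problem Setup and Properties of the Cost

### 3.1 The LQR cost function

Consider $\dot x=Ax+Bu$ with feedback $u=-Kx$, where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. We make the standing assumptions of [1]:

- The pair $(A,B)$ is stabilizable.
- The weights satisfy $Q\succeq0$ and $R\succ0$.
- Every eigenvalue of $A$ on the imaginary axis is $(Q,A)$-observable.

The cost is summed over initial states $x_0^1,\dots,x_0^n$ spanning $\mathbb R^n$, so that $\Sigma=\sum_i x_0^i(x_0^i)^\top\succ0$. Put

$$
\sigma=\lambda_1(\Sigma),\qquad r=\lambda_1(R),\qquad A_K=A-BK,\qquad \mathcal H=\{K: A_K\text{ is Hurwitz}\}.
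$$

For $K$ in the open set $\mathcal H$, the value matrix $X_K\succeq0$ and the Gramian $Y_K\succ0$ solve

$$
A_K^\top X_K+X_KA_K+Q+K^\top RK=0,\qquad A_KY_K+Y_KA_K^\top+\Sigma=0. \tag{2}
$$

Both are smooth in $K$ by Cramer's rule. The cost is

$$
f(K)=\operatorname{Tr}(X_K\Sigma)=\operatorname{Tr}\big((Q+K^\top RK)Y_K\big),
$$

and we set

$$
N_K=RK-B^\top X_K,\qquad G_K=2N_KY_K .
$$

Under these assumptions the Riccati equation has a stabilizing solution [10, Chapter 13]. Equivalently, there is $K_*\in\mathcal H$ with $N_{K_*}=0$. Appendix A recalls a proof of this classical fact. We write $X_*$ and $Y_*$ for the corresponding matrices, and $\delta(K)=f(K)-f(K_*)$.

Each $K\in\mathcal H$ defines an inner product on matrices with $n$ columns:

$$
\langle M,M'\rangle_K=\operatorname{Tr}(MY_KM'^\top),\qquad \|M\|_K=\|MY_K^{1/2}\|_F .
$$

It satisfies $\|PM\|_K\le\|P\|\,\|M\|_K$ and $\|M\|_K^2\le\|M\|^2\operatorname{Tr}Y_K$.

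### 3.2 Comparing two stabilizing gains

The first assertion below is the usual cost difference identity. The second is (1).

**Lemma 3.1.** *Let $K,L\in\mathcal H$, $\Delta=L-K$ and $V=Y_K^{-1}-Y_L^{-1}$. Then*

$$
f(L)-f(K)=2\langle N_K,\Delta\rangle_L+\langle R\Delta,\Delta\rangle_L, \tag{3}
$$

$$
\|V\|_L\le\frac2\sigma\|B\Delta\|_L. \tag{4}
$$

*Proof.* Since $A_L=A_K-B\Delta$, the first equation in (2) gives

$$
Q+L^\top RL+A_L^\top X_K+X_KA_L=\Delta^\top N_K+N_K^\top\Delta+\Delta^\top R\Delta. \tag{5}
$$

Multiplying by $Y_L$ and taking the trace yields (3).

The second equation in (2) says that $J_K=A_KY_K+\frac12\Sigma$ is skew-symmetric, and likewise for $J_L$. Subtracting the expressions $A_K=(J_K-\frac12\Sigma)Y_K^{-1}$ and $A_L=(J_L-\frac12\Sigma)Y_L^{-1}$ gives

$$
B\Delta+\tfrac12\Sigma V=J_KY_K^{-1}-J_LY_L^{-1}.
$$

The product of a skew-symmetric and a symmetric matrix has trace zero. Hence both terms on the right are orthogonal to $V$:

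$$
\langle J_KY_K^{-1},V\rangle_L=\operatorname{Tr}\big(J_K(Y_K^{-1}Y_LY_K^{-1}-Y_K^{-1})\big)=0,\qquad
\langle J_LY_L^{-1},V\rangle_L=\operatorname{Tr}(J_LV)=0.
$$

Therefore

$$
\sigma\|V\|_L^2\le\langle\Sigma V,V\rangle_L=-2\langle B\Delta,V\rangle_L\le2\|B\Delta\|_L\|V\|_L .\qquad\blacksquare
$$

Together, the two assertions give a first-order expansion valid on all of $\mathcal H$.

**Corollary 3.2.** *For $K,L\in\mathcal H$ and $\Delta=L-K$,*

$$
\big|f(L)-f(K)-\langle G_K,\Delta\rangle\big|\le \operatorname{Tr}(Y_L)\,\|\Delta\|\Big(\|R\|\,\|\Delta\|+\frac2\sigma\|G_K\|\,\|B\Delta\|\Big). \tag{6}
$$

*In particular, $\nabla f(K)=G_K$.*

*Proof.* Substituting $2N_K=G_KY_K^{-1}=G_KY_L^{-1}+G_KV$ into (3) gives

$$
f(L)-f(K)-\langle G_K,\Delta\rangle=\langle R\Delta+G_KV,\Delta\rangle_L .
$$

Now apply Cauchy–Schwarz, (4), and $\|M\|_L^2\le\|M\|^2\operatorname{Tr}Y_L$. The right side of (6) is $O(\|\Delta\|^2)$ as $L\to K$, which identifies the gradient. $\blacksquare$

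### 3.3 Estimates over a sublevel set

Fix $K_0\in\mathcal H$ and let $S=\{K\in\mathcal H:f(K)\le f(K_0)\}$. We now apply Lemma 3.1 with one of the two gains equal to $K_*$. The resulting constants are

$$
s=\frac{4\|B\|^2\delta(K_0)}{\sigma^2r},\qquad
\mu=\frac1{s+2/\lambda_1(Y_*)},\qquad
\nu=s\|Y_*\|^2+2\|Y_*\|,\qquad
\alpha=\frac{4r\mu^2}{\|Y_*\|},\qquad
\kappa=\frac{\|R\|\nu}{r\mu}.
$$

**Lemma 3.3.** *The gain $K_*$ is the unique minimizer of $f$. Every $K\in S$ satisfies*

$$
\mu I\preceq Y_K\preceq\nu I, \tag{7}
$$

$$
r\mu\|K-K_*\|_F^2\le\delta(K)\le\|R\|\nu\|K-K_*\|_F^2, \tag{8}
$$

$$
\delta(K)\le\frac{\|Y_*\|}{r}\|N_K\|_F^2\le\frac1\alpha\|G_K\|_F^2. \tag{9}
$$

*Proof.* Let $K\in\mathcal H$ and $E=K-K_*$. Since $N_{K_*}=0$, identity (3) for the pair $(K_*,K)$ reads

$$
\delta(K)=\langle RE,E\rangle_K\ge r\|E\|_K^2 . \tag{10}
$$

This proves the first claim.

For $K\in S$, (4) and (10) give $\|Y_*^{-1}-Y_K^{-1}\|_K^2\le s$. Let $v$ be a unit eigenvector of $Y_K$ with eigenvalue $\lambda$, and let $h=v^\top Y_*^{-1}v$. Then

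$$
s\ge\big(v^\top(Y_*^{-1}-Y_K^{-1})Y_K^{1/2}v\big)^2=\lambda h^2-2h+\frac1\lambda .
$$

Thus $1/\lambda\le s+2h$ and $\lambda\le s/h^2+2/h$. Since $1/\|Y_*\|\le h\le1/\lambda_1(Y_*)$, we obtain (7). Inserting (7) into (10) gives (8).

Finally, identity (3) for the pair $(K,K_*)$ gives

$$
\delta(K)=2\langle N_K,E\rangle_{K_*}-\langle RE,E\rangle_{K_*}
\le2\|N_K\|_{K_*}\|E\|_{K_*}-r\|E\|_{K_*}^2\le\frac1r\|N_K\|_{K_*}^2 .
$$

This implies (9), because $\|G_K\|_F\ge2\mu\|N_K\|_F$ by (7). $\blacksquare$

Since $\|X_K\|\le f(K)/\sigma$, estimates (7) and (8) also bound the gradient on $S$:

$$
\|G_K\|\le g:=2\nu\left(\|R\|\Big(\|K_*\|+\sqrt{\frac{\delta(K_0)}{r\mu}}\Big)+\frac{\|B\|f(K_0)}{\sigma}\right). \tag{11}
$$

## 4. Gradient Flow on $\mathcal H$

We begin with the flow $\dot K_t=-\nabla f(K_t)$. The discrete result in §4.1 does not depend on it.

**Theorem 4.1.** *The set $S$ is compact. The gradient flow from $K_0$ has a unique solution for all $t\ge0$, and*

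$$
\delta(K_t)\le e^{-\alpha t}\delta(K_0),\qquad \|K_t-K_*\|_F^2\le\kappa e^{-\alpha t}\|K_0-K_*\|_F^2 .
$$

*Proof.* The set $S$ is bounded by (8). Suppose that a sequence in $S$ converges to $K$. By (7), a subsequence of its Gramians converges to some $Y\succeq\mu I$, and $A_KY+YA_K^\top=-\Sigma$. Hence $K\in\mathcal H$ by Proposition 2.1(b), and $K\in S$ by continuity of $f$. So $S$ is compact.

The vector field is smooth and $f$ is nonincreasing along it. The solution therefore stays in $S$ and exists for all time. By (9),

$$
\tfrac{d}{dt}\delta(K_t)=-\|G_{K_t}\|_F^2\le-\alpha\,\delta(K_t).
$$

This gives the first estimate, and (8) gives the second. $\blacksquare$

### 4.1 Discretization: gradient descent

We now consider

$$
K_{j+1}=K_j-\eta(K_j)\nabla f(K_j). \tag{12}
$$

The admissible stepsizes are governed by a quantity computed from the current gain:

$$
\ell(K)=\operatorname{Tr}(Y_K)\Big(\|R\|+\frac2\sigma\|BG_K\|\Big).
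$$

By (7) and (11), on $S$ we have

$$
r\mu\le\ell(K)\le\bar\ell:=n\nu\big(\|R\|+2\|B\|g/\sigma\big).
$$

**Lemma 4.2.** *Let $K\in\mathcal H$ and $0<\eta\le1/(2\ell(K))$. Then $L=K-\eta G_K$ is stabilizing, and*

$$
f(L)\le f(K)-\eta\big(1-2\eta\ell(K)\big)\|G_K\|_F^2 .
$$

*Proof.* Put $\theta=\eta\ell(K)\le\frac12$. Since $2\eta\|BG_KY_K\|\le\theta\sigma$,

$$
A_LY_K+Y_KA_L^\top=-\Sigma+\eta\big(BG_KY_K+Y_KG_K^\top B^\top\big)\preceq-(1-\theta)\Sigma .
$$

Proposition 2.1 gives $L\in\mathcal H$ and $(1-\theta)Y_L\preceq Y_K$. Hence (6), with $\Delta=-\eta G_K$, yields

$$
f(L)-f(K)\le-\eta\|G_K\|_F^2+\frac{\theta}{1-\theta}\,\eta\|G_K\|_F^2\le-\eta(1-2\theta)\|G_K\|_F^2 .\qquad\blacksquare
$$

We can now prove the main result. Case (a) is Theorem 4.6 of [1], and $d(K_j)$ is the number $\max(b_j,c_j)$ used there. That rule divides by $\lambda_1(Q)$, so it is defined only for $Q\succ0$. Cases (b) and (c) need only the standing assumptions.

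**Theorem 4.3.** *Let $K_0\in\mathcal H$, and run (12) with one of the following stepsizes.*

(a) *For $Q\succ0$, the rule $\eta(K)=\sqrt{\frac1{3d(K)}+\frac19}-\frac13$, where*

$$
d(K)=\frac{f(K)}{\lambda_1(Q)}\max\Big\{\|R\|+\frac{2\|BG_K\|}{\sigma},\ \frac{2r\|BG_K\|}{\sigma}\Big\}.
$$

(b) *The rule $\eta(K)=1/(4\ell(K))$.*

(c) *Any constant $\eta\in(0,1/(4\bar\ell)]$.*

*Then every $K_j$ is stabilizing, and there is $q\in(0,1)$ such that, for all $j\ge0$,*

$$
f(K_j)-f(K_*)\le q^j\big(f(K_0)-f(K_*)\big),\qquad
\|K_j-K_*\|_F\le\sqrt\kappa\,q^{j/2}\|K_0-K_*\|_F .
$$

*Proof.* We first check that

$$
\varepsilon:=\inf_{K\in S}\ \eta(K)\big(1-2\eta(K)\ell(K)\big)>0 .
$$

In case (b), $\varepsilon\ge1/(8\bar\ell)$. In case (c), $\varepsilon\ge\eta/2$. In case (a), we have $\ell\le d$ because $\lambda_1(Q)\operatorname{Tr}Y_K\le f(K)$. The stepsize solves $d\eta(2+3\eta)=1$, so

$$
\eta(1-2\eta\ell)\ge\eta(1-2\eta d)=\frac{3\eta^2}{2+3\eta}.
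$$

The right side increases with $\eta$. Moreover, $\eta$ is bounded away from zero on $S$, since $d$ is bounded there by (11). So $\varepsilon>0$ in this case too.

Set $q=1-\alpha\varepsilon$. We have $\varepsilon\le1/(8\ell(K_0))\le1/(8r\mu)$, and $\alpha\le4r\mu$ because $\mu\le\|Y_*\|$. Thus $q\in[\frac12,1)$.

If $K_j\in S$, then Lemma 4.2 gives $K_{j+1}\in S$. Together with (9), it also gives

$$
\delta(K_{j+1})\le\delta(K_j)-\varepsilon\|G_{K_j}\|_F^2\le q\,\delta(K_j).
$$

The first estimate follows by induction, and the second follows from (8). $\blacksquare$

**Remark.** The proof of [1, Lemma 4.5] needs a bound on $\|Y'(\theta)\|/\lambda_1(Y)$, where $Y'(\theta)$ is the derivative of the Gramian along the gradient ray. The estimate quoted there bounds only $\|Y'(\theta)\|$. Lemma 4.2 shows that the printed stepsize is nevertheless valid: comparing inverse Gramians never introduces the factor $1/\lambda_1(Y)$.

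## 5. Natural Gradient and Quasi-Newton Flows on $\mathcal H$

The companion results of [1] follow from Lemma 3.3 by the standard arguments of [1, 9], which we include for completeness. For $\Gamma\succ0$ and $\gamma\in\mathbb R$, consider

$$
\dot K_t=-2\Gamma N_{K_t}Y_{K_t}^{1-\gamma}. \tag{13}
$$

The natural gradient flows have $\Gamma=I$. The quasi-Newton flow has $\Gamma=R^{-1}$ and $\gamma=1$.

**Theorem 5.1.** *The conclusions of Theorem 4.1 hold for (13), with $\alpha$ replaced by*

$$
\alpha'=\frac{4r\lambda_1(\Gamma)\min\{\mu^{2-\gamma},\nu^{2-\gamma}\}}{\|Y_*\|}.
$$

*Proof.* The vector field is smooth, and

$$
\tfrac d{dt}\delta(K_t)=-4\operatorname{Tr}\big(N_{K_t}^\top\Gamma N_{K_t}Y_{K_t}^{2-\gamma}\big)\le0 .
$$

So the solution stays in the compact set $S$. There the right side is at most $-\alpha'\delta(K_t)$, by (7) and (9). The estimate for the gains follows from (8). $\blacksquare$

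### 5.1 Discretization

Consider the iteration

$$
K_{j+1}=K_j-\Gamma N_{K_j},\qquad 0\prec\Gamma\preceq R^{-1}. \tag{14}
$$

For $\Gamma=I/\|R\|$ this is natural gradient descent with stepsize $1/(2\|R\|)$. For $\Gamma=R^{-1}$ it is the quasi-Newton iteration with stepsize $1/2$, which is Kleinman's algorithm [9].

**Theorem 5.2.** *The iterates (14) are stabilizing and satisfy the estimates of Theorem 4.3 with*

$$
q=1-\frac{r\mu\lambda_1(\Gamma)}{\|Y_*\|}.
$$

*If $\Gamma=R^{-1}$ and $\beta=\|R^{-1}B^\top\|/\sigma$, then also*

$$
\delta(K_{j+1})\le\|R\|\nu\beta^2\,\delta(K_j)^2,\qquad
\|K_{j+1}-K_*\|_F\le\|R\|\nu\beta\,\|K_j-K_*\|_F^2 .
$$

*Proof.* Let $K\in S$ and $L_t=K-t\Gamma N_K$ for $t\in[0,1]$. If $L_t\in\mathcal H$, then (3) and $\Gamma R\Gamma\preceq\Gamma$ give

$$
f(L_t)-f(K)\le-t(2-t)\langle\Gamma N_K,N_K\rangle_{L_t}\le0 .
$$

So $\{t:L_t\in\mathcal H\}=\{t:L_t\in S\}$. This set contains $0$ and is both open and closed in $[0,1]$, hence it contains $1$. At $t=1$, estimates (7) and (9) give $\delta(L_1)\le q\,\delta(K)$. Induction and (8) prove the linear estimates.

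If $\Gamma=R^{-1}$, then $L_1-K_*=R^{-1}B^\top(X_K-X_*)$. With $E=K-K_*$, equations (2) and (5) give

$$
A_K^\top(X_K-X_*)+(X_K-X_*)A_K+E^\top RE=0 .
$$

Thus $X_K-X_*\succeq0$, and

$$
\|X_K-X_*\|_F\le\operatorname{Tr}(X_K-X_*)\le\delta(K)/\sigma .
$$

It follows that $\|L_1-K_*\|_F\le\beta\,\delta(K)$, and (8) gives both quadratic estimates. $\blacksquare$

**Remark.** In the formula for $q$, the same proof allows $\mu$ to be replaced by $\min_{K\in S}\lambda_1(Y_K)$. For natural gradient descent this is the rate printed in [1, §5.1], except for a factor $4$ in the subtracted term there. That factor cannot be correct, since it makes the rate negative for scalar systems with $K_0$ near $K_*$.

## 6. Concluding Remarks

Linear convergence of gradient descent for continuous-time LQR follows from comparing the current gain with two others, the next iterate and the optimum. In both comparisons, inequality (1) controls the change in the inverse Gramian by the change in the gain. The constants are explicit, but we have not optimized them. We have not addressed the separate problem of structured synthesis in [1, §7].

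## Appendix A. Existence of $K_*$

This argument is adapted from [1, Lemma 3.3]. For $K\in\mathcal H$, the Gramian equation in (2) and the formula for $f$ give

$$
\frac{\sigma}{\lambda_1(Y_K)}\le\operatorname{Tr}(\Sigma Y_K^{-1})=-2\operatorname{Tr}A_K,\qquad
r\lambda_1(Y_K)\|K\|_F^2\le f(K).
$$

Multiplying these inequalities yields

$$
r\sigma\|K\|_F^2\le2f(K)\big(\operatorname{Tr}(BK)-\operatorname{Tr}A\big).
$$

Also $\|X_K\|\le f(K)/\sigma$. Hence the pairs $(K,X_K)$ are bounded along a minimizing sequence for $f$, and a subsequence converges to a pair $(K,X)$. This pair solves the first equation in (2), and the spectrum of $A_K$ lies in the closed left half-plane.

Suppose that $A_Kv=i\omega v$ with $\omega$ real. That equation gives $v^*(Q+K^\top RK)v=0$. Then $Qv=0$, $Kv=0$ and $Av=i\omega v$, so $v=0$ by the observability assumption.

Thus $K\in\mathcal H$, and $K$ minimizes $f$. Corollary 3.2, whose proof does not involve $K_*$, gives $2N_KY_K=\nabla f(K)=0$. Since $Y_K\succ0$, we conclude that $N_K=0$. $\blacksquare$
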